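\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage[lined,boxed]{algorithm2e}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\EFF}{\mathrm{EFF}}
\newcommand{\WST}{\mathrm{WST}}
\newcommand{\MOCR}{\textnormal{MO-CR}}

\begin{document}

\title{On Computing the Coordination Ratio of Multi-objective Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing the Multi-objective Coordination Ratio}
\institute{}
\maketitle

\begin{abstract}
When payoffs are vectors, the efficiency that equilibria guarantee is described by a set of vectors, the multi-objective coordination ratio. For a fixed number $d$ of objectives, Ismaili gave an algorithm that computes it in time $O((qm)^{2d-1}d)$ from $q$ worst equilibrium outcomes (non-negative) and $m$ efficient outcomes (positive). We give a short proof of this theorem. Firstly, correctness follows from a loop invariant, with no expansion into $m^q$ terms. Secondly, a single table sweep, known from skyline queries, bounds both the size and the cost of every round. It also lowers the running time to $O((qm)^d d)$ unit-cost operations. In one degenerate case, a single worst outcome with a zero component, the algorithm needs one extra filtering step.
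\end{abstract}

\section{Introduction}

With one objective, the coordination ratio, or price of anarchy \cite{KP}, takes one division once the worst equilibrium and the optimum are known. In games with vector payoffs \cite{Blackwell,Shapley}, there may be $q$ incomparable worst equilibrium outcomes and $m$ incomparable optima. The multi-objective coordination ratio (MO-CR) of Ismaili \cite{I15,I18} lets each equilibrium be compared with an optimum of its own, which leaves $m^q$ possible assignments. The main algorithmic result of \cite{I18}, its Theorem~5, is that a natural algorithm still finds the MO-CR in time $O((qm)^{2d-1}d)$, for a fixed number $d$ of objectives.

This paper proves that theorem from one invariant and one short lemma. The algorithm is Ismaili's, apart from the repair of one degenerate case (Remark~\ref{rem:zero}). It leaves open how dominated vectors are to be discarded, and a suitable choice simplifies the analysis while lowering the exponent from $2d-1$ to $d$. The original bound for the usual list method follows as well.

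\textit{Related literature on the coordination ratio.}\quad
The only earlier proof that we know appears in the appendices of \cite{I15} and \cite{I18}. It rests on five auxiliary statements: (i) a set-algebra of unions of cones, (ii) their description by efficient apexes, (iii) an expansion of the MO-CR over the $m^q$ paths of a layered graph, (iv) a size bound drawn from this expansion, and (v) a count of the efficient vectors in a grid. It then counts comparisons, and invokes search trees to get $O((qm)^2\log(qm))$ when $d=2$.

Here, all that we need of (i) and (ii) is one line of equivalences, and (iii) disappears. One lemma replaces (iv), (v), the count of comparisons and the search trees. Two observations behind it are Ismaili's: each component takes at most $qm$ values, and an efficient vector is determined by $d-1$ of its components. We use them to index a table.

\textit{Works related to sets of efficient vectors.}\quad
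The table sweep is essentially the Lattice Skyline method of Morse, Patel and Jagadish \cite{MPJ}, designed for databases in which all attributes but one take few values. Our contribution is to apply it here, and we prove what we use. Divide-and-conquer filtering \cite{KLP}, together with the size bound (iv), would give the same exponent up to logarithmic factors, with a longer proof. Intersecting downward-closed sets by componentwise minima is standard in verification (see \cite[Lemma~2]{CFPR}). The MO-CR is also the worst attainment surface of $q$ sets of ratios, and such surfaces have dedicated algorithms in dimensions two and three \cite{FGLP}.

In Section~2, we recall the definitions. In Section~3, we state the lemma and the theorem, and Section~4 concludes. The proofs follow the references and rely on no cited result.

\section{Preliminaries}

For two vectors of the same dimension, $\bm v\succsim\bm w$ means that $v_k\ge w_k$ for every $k$. If moreover $\bm v\ne\bm w$, we write $\bm v\succ\bm w$ and say that $\bm v$ \emph{dominates} $\bm w$. The maximal and the minimal elements of a set $X$ for this order form the sets $\EFF[X]$ and $\WST[X]$. The quotient $\bm v/\bm w$ and the minimum $\bm v\wedge\bm w$ are taken componentwise, and $\max\emptyset=-\infty$.

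\begin{definition}
A finite \emph{multi-objective game} has $n$ agents. Agent $i$ has a finite action set $A^i$ and a payoff $\bm u^i:A\to\RE^d$, where $A=A^1\times\dots\times A^n$. A profile in $A$ is a \emph{Pareto-Nash equilibrium} if no agent can obtain, by deviating alone, a payoff that dominates her current one.
\end{definition}

The \emph{outcome} of a profile is its image under $\bm u=\sum_i\bm u^i$. Let $\CE$ be the set of outcomes of equilibria, and let $\CF=\EFF[\bm u(A)]$. We write
\[
\WST[\CE]=\{\bm y^1,\dots,\bm y^q\}\qquad\text{and}\qquad m=|\CF|.
\]
For ratios to make sense, we assume that $q\ge1$, that the vectors $\bm y^t$ are non-negative, and that the vectors of $\CF$ are positive.

\begin{definition}[MO-CR \cite{I15,I18}]
The set of \emph{guaranteed ratios} is
\[
R=\{\bm v\in\RE^d\mid \forall t\in\{1,\dots,q\},\ \exists\bm z\in\CF:\ \bm y^t/\bm z\succsim\bm v\},
\]
and the \emph{multi-objective coordination ratio} is $\MOCR[\CE,\CF]=\EFF[R]$.
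\end{definition}

Running times count arithmetic operations, comparisons and memory accesses at unit cost.

\section{Computation}

\subsection{Computing efficient vectors over a grid}

Let $G=G_1\times\dots\times G_{d-1}$ be a product of non-empty finite sets of reals. Its elements are called \emph{cells}; if $d=1$, there is a single cell. We write a vector of $G\times\RE$ as $(\bm x,h)$, with cell $\bm x$ and \emph{height} $h$. A cell is stored as the ranks of its components in the sorted sets $G_k$, so it can index a table.

A \emph{successor} of a cell is obtained by raising one component to the next value in its set $G_k$. A cell has fewer than $d$ successors, each at a fixed offset in the table.

\begin{lemma}\label{lem:sweep}
For every finite list $X$ of vectors in $G\times\RE$, the set $\EFF[X]$ has at most $|G|$ elements and can be computed in time $O((|X|+|G|)d)$.
\end{lemma}

The method, which we call the \emph{sweep}, records the greatest height in each cell and then reads the table once, backwards.

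\subsection{Computing MO-CR}

\begin{algorithm}[h]
\KwIn{$\WST[\CE]=\{\bm y^1,\dots,\bm y^q\}$ and $\CF$}
$D^1\leftarrow\{\bm y^1/\bm z\mid\bm z\in\CF\}$\;
\For{$t=2,\dots,q$}{
  $X^t\leftarrow$ the list of all $\bm\rho\wedge(\bm y^t/\bm z)$ with $\bm\rho\in D^{t-1}$ and $\bm z\in\CF$\;
  $D^t\leftarrow\EFF[X^t]$\;
}
\Return $D^q$\;
\caption{Ismaili's algorithm \cite[Algorithm~1]{I18}}
\end{algorithm}

Besides the sweep, one may evaluate $\EFF$ by the usual \emph{list method}. It keeps the efficient vectors of the part of the list read so far, and compares each new vector with all of them.

\begin{theorem}\label{th:main}
Let $d$ be fixed, let $\WST[\CE]$ consist of $q\ge1$ non-negative vectors, and let $\CF$ consist of $m$ positive vectors. Algorithm~1 returns $\MOCR[\CE,\CF]$, provided that $D^1$ is replaced by $\EFF[D^1]$ when $q=1$ and $\bm y^1$ has a zero component. It takes time
\[
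O\big((qm)^{d}\,d\big)
\]
with the sweep, and time $O((qm)^{2d-1}d)$ with the list method.
\end{theorem}

Since $d\le 2d-1$, either bound gives Theorem~5 of \cite{I18}. The first one also covers its refinement for $d=2$, without the logarithm.

\begin{remark}\label{rem:zero}
The proviso is void for positive outcomes, and it cannot be dropped if zeros are allowed. Take two agents with three actions each. They share equally $(1,0)$, $(1,2)$ or $(2,1)$ when both play the first, second or third action, and get $(0,0)$ otherwise. Then $\WST[\CE]=\{(1,0)\}$ and $\CF=\{(1,2),(2,1)\}$. Hence $D^1=\{(1,0),(\frac12,0)\}$, whereas the MO-CR is $\{(1,0)\}$.
\end{remark}

\begin{corollary}\label{cor:nf}
Let $d$ be fixed. Consider a game in normal form with $\alpha$ actions per agent, hence of length $L=n\alpha^nd$. If its outcomes are positive and it has a Pareto-Nash equilibrium, then its MO-CR can be computed in time $O(L^{2d})$.
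\end{corollary}

The earlier bounds were $O(L^{4d-2})$ in general and $O(L^4\log L)$ for $d=2$ \cite[Theorem~1]{I15}.

\section{Conclusion: discussion and prospects}

Algorithm~1 is polynomial because taking a minimum never creates a new number. All its rounds therefore fit in one table, which is known before the first round starts, and the $m^q$ assignments play no part in the analysis.

Our bound is a worst-case one. The sweep stores and visits up to $(qm)^{d-1}$ cells even when few vectors are efficient, and the list method may then be faster. We do not claim that $d$ is the best exponent for computing the MO-CR. Finding that exponent is a natural next question.

\section{Proof of Lemma \ref{lem:sweep}}

For each cell $\bm x$, let
\[
a(\bm x)=\max\{h\mid(\bm x,h)\in X\}
\qquad\text{and}\qquad
b(\bm x)=\max\{a(\bm x')\mid\bm x'\in G,\ \bm x'\succ\bm x\}.
\]
A vector $(\bm x,h)\in X$ is dominated from its own cell exactly when $h<a(\bm x)$, and from another cell exactly when $h\le b(\bm x)$. Hence
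\[
\EFF[X]=\{(\bm x,a(\bm x))\mid\bm x\in G,\ a(\bm x)>b(\bm x)\},
\]
which has at most $|G|$ elements. One pass over $X$ fills the table $a$. A cell dominates $\bm x$ if and only if it equals or dominates a successor of $\bm x$, so
\[
b(\bm x)=\max\{a(\bm s),\,b(\bm s)\mid\bm s\text{ is a successor of }\bm x\}.
\]
Thus one pass over $G$, in decreasing lexicographic order, fills the table $b$. Each vector and each cell costs $O(d)$. \qed

\section{Proof of Theorem \ref{th:main}}

\textit{Correctness.}\quad
Say that $\bm v$ is \emph{below} a set if $\bm w\succsim\bm v$ for some member $\bm w$ of the set. For $t\ge2$,
\[
\bm v\text{ is below }D^t
\iff \bm v\text{ is below }X^t
\iff \bm v\text{ is below both }D^{t-1}\text{ and }\{\bm y^t/\bm z\mid\bm z\in\CF\}.
\]
The first equivalence holds because $X^t$ is finite, and the second by the definition of a minimum. By induction, $R$ is the set of vectors below $D^q$, and so $\EFF[R]=\EFF[D^q]$.

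It remains to see that $\EFF[D^q]=D^q$. This is clear when $D^q$ is an output of $\EFF$. Otherwise $q=1$ and $\bm y^1$ is positive. Then $\bm y^1/\bm z\succ\bm y^1/\bm z'$ would give $\bm z'\succ\bm z$, which is impossible in $\CF$.

\medskip\noindent
\textit{Running time.}\quad
For $k<d$, let $G_k=\{y^t_k/z_k\mid 1\le t\le q,\ \bm z\in\CF\}$, so that $G$ has at most $M=(qm)^{d-1}$ cells. The set $G\times\RE$ contains every $\bm y^t/\bm z$ and is closed under $\wedge$, so the algorithm never leaves it. We compute these $qm$ quotients and sort the $d-1$ sets $G_k$ once, within time $O(qmMd)$. Minima of cells are then taken on ranks.

Every $D^t$ has at most $M$ elements. For $t\ge2$ this is Lemma~\ref{lem:sweep}, and $|D^1|\le m\le M$ (note that $m=1$ if $d=1$). So each of the at most $q$ lists to be built and filtered has at most $mM$ entries. By Lemma~\ref{lem:sweep}, the total time with the sweep is
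\[
O(q\cdot mM\cdot d)=O((qm)^d d).
\]
By the same lemma, the list method never keeps more than $M$ vectors. It spends $O(Md)$ per entry, hence $O(q\cdot mM\cdot Md)=O((qm)^{2d-1}d)$ in total. \qed

\section{Proof of Corollary \ref{cor:nf}}

Testing the $\alpha^n$ profiles against all unilateral deviations, and comparing their outcomes in pairs, gives $\WST[\CE]$ and $\CF$ in time $O(n\alpha^{n+1}d+\alpha^{2n}d)=O(L^2)$. Since $q,m\le\alpha^n\le L$, Theorem~\ref{th:main} then gives the MO-CR in time $O(L^{2d})$. \qed

\end{document}
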